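# Walk Rules and the Size of Complete Rule Systems for Probabilistic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt and van der Gaag extended Studený's rules of independence to five families, whose members have at most $n^2/4$ premises over $n\ge4$ variables. We formulate a sound rule based on closed walks in a Boolean cube, which contains three of these families. With it we determine how large a complete rule system over $n$ variables must be if it uses no auxiliary variables. For structural semi-graphoid relations, the number of premises needed in the longest rule is $(1-o(1))\,2^n$. For the independence relations of discrete distributions, it is $\Theta(2^n)$. For both classes, $2^{\Theta(2^n)}$ rules are necessary and sufficient.

**Keywords:** Probabilistic independence · Rules of independence · Structural semi-graphoid relations · Complete rule systems

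## 1 Introduction

Rules of independence allow conclusions about a probability distribution to be drawn without numerical computation. The best known are the semi-graphoid rules of Pearl and his co-workers [12]. Studený used multiinformation to find further rules [13], and axiomatized the resulting class of structural semi-graphoid relations over four variables [15]. He also proved that no finite system suffices for all numbers of variables, by exhibiting indispensable rules with linearly many premises [14].

Bolt and van der Gaag [5] extended Studený's five four-variable rules to infinite families $G3,\dots,G7$, the longest of which has quadratically many premises. Bolt [4] added further families, and computations have produced rules over four and five variables [3, 7]. Much larger quantities are known for related questions: semi-graphoid derivations can take $2^{n-2}-1$ rounds [11], and there are doubly exponentially many structural relations [10]. These results do not say how long or how numerous the rules themselves must be. We know of no published superpolynomial lower bound on their length, for either structural or discrete probabilistic independence.

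In this paper we introduce the *walk rule*, which includes $G3$, $G4$ and $G6$. Over $n\ge12$ variables, we construct $2^{2^{n-10}}$ instances with $9\cdot2^{n-10}$ premises each, none of which follows from sound rules with other premise sets over the same variables. For structural relations we construct an indispensable instance with $(1-o(1))\,2^n$ premises. Matching upper bounds then determine the required length of rules, asymptotically in the structural case and up to a constant factor in the probabilistic case.

## 2 Preliminaries

We fix our terminology for relations, rule systems and cubes.

### 2.1 Semi-graphoid and Structural Independence Relations

Let $V$ be a set of $n$ variables, and let juxtaposition denote union. A *triplet* $\langle A,B\mid C\rangle$ consists of disjoint subsets of $V$ with $A,B\neq\varnothing$. We identify it with $\langle B,A\mid C\rangle$, and call it *elementary* if $|A|=|B|=1$. A *relation* is a set of triplets. It is a *semi-graphoid* if it is closed under

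$$A2:\quad \langle A,BC\mid D\rangle\leftrightarrow\langle A,B\mid CD\rangle\wedge\langle A,C\mid D\rangle .$$

A semi-graphoid is generated by its *elementary part*, the set of its elementary triplets [16, Lemma 2.2].

For $f:2^V\to\mathbb R$ we write

$$\Delta f\langle A,B\mid C\rangle=f(ABC)+f(C)-f(AC)-f(BC).$$

The function $f$ is *supermodular* if $\Delta f\ge0$ on all elementary triplets, and hence on all triplets. The *structural* relations are exactly the sets $\{\theta:\Delta f(\theta)=0\}$ with $f$ supermodular [16, Ch. 5]. They are semi-graphoids.

A relation is *probabilistic* if it is the set of all independences of some distribution with finitely many values. Such a relation is structural: for the multiinformation function $f$, the quantity $\Delta f$ is conditional mutual information. Both classes are closed under intersection. For structural relations we add the functions, and for probabilistic relations we take independent copies of the distributions and combine corresponding variables into tuples.

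### 2.2 Complete Rule Systems and Critical Sets

A *rule over $V$* is an implication $P\to Q$ between sets of triplets over $V$, both read as conjunctions. The triplets in $P$ are its premises. We count each instantiation of a schema as a rule, and allow no variables outside $V$. A rule is *sound* for a class $\mathcal K$ of relations if all members of $\mathcal K$ are closed under it. A system of rules is *complete* for $\mathcal K$ if its closed relations are exactly the members of $\mathcal K$.

We call a set $P$ of elementary triplets *critical* for $\mathcal K$ if $P\notin\mathcal K$ while all proper subsets of $P$ belong to $\mathcal K$. Such a set is closed under every sound rule $P'\to Q'$ with $P'\ne P$, because $P'\subsetneq P$ implies $Q'\subseteq P'$. Therefore:

> Every complete system for $\mathcal K$ contains, for each critical set $P$, a rule whose premise set is exactly $P$.

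This way of proving that a rule is indispensable goes back to Studený [14].

### 2.3 Cubes, Walks and Flows

The *cube* $2^X$ has an edge $e=(K,Kx)$, in *direction* $x$, for all $K\subseteq X$ and $x\in X\setminus K$. For a function $g$ on the cube, let $\partial g(e)=g(Kx)-g(K)$. We call $g$ *increasing* if $\partial g\geq0$, and call $e$ *flat* if $\partial g(e)=0$. A step $e$ of a walk has *sign* $s(e)=+1$ if it goes up and $s(e)=-1$ if it goes down.

A *flow* is a real function $\varphi$ on the edges of a cube. Its *boundary* assigns to each vertex the sum of $\varphi$ over the edges below that vertex, minus the sum over the edges above it.

If $V$ is partitioned into $X$ and $Y$, then edges $e=(K,Kx)$ of $2^X$ and $\varepsilon=(L,Ly)$ of $2^Y$ determine the triplet

$$e\otimes\varepsilon=\langle x,y\mid KL\rangle .$$

We also use the *Gray cycle* $K_0,\dots,K_{2^m-1}$ through all subsets of $\{x_1,\dots,x_m\}$ [9]. Here $x_j\in K_k$ iff the binary digits of $k$ with weights $2^{j-1}$ and $2^j$ differ. Step $k$ leads from $K_{k-1}$ to $K_k$, with indices modulo $2^m$. Odd steps toggle $x_1$. Even steps toggle $x_{j+1}$, where $j$ is the least index present, except for the closing step from $\{x_m\}$ to $\varnothing$.

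## 3 Walk Rules

The idea of our rule is to follow a fixed combination of multiinformation terms while a conditioning set travels around a closed walk. The changes of this combination add up to zero. At each step we are free to choose how the change is expressed in triplets, and a flow records this choice. All proofs are given in the appendix.

**Proposition 1.** *Let $V$ be partitioned into $X$ and $Y$, and let $Z$ be a closed walk in $2^X$ without repeated edges. For each step $e$ of $Z$, let $\varphi_e$ be a flow on $2^Y$, and suppose that all these flows have the same boundary. Then every structural relation, and hence every probabilistic relation, satisfies*

$$\bigwedge_{s(e)\varphi_e(\varepsilon)>0}e\otimes\varepsilon\quad\leftrightarrow\quad\bigwedge_{s(e)\varphi_e(\varepsilon)<0}e\otimes\varepsilon .$$

We call this the *walk rule*, and write $P$ and $Q$ for its left and right sides. It remains sound when disjoint sets are substituted for the variables.

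A simple case has $Y=\{a,b\}$, with each step labelled $a$ or $b$. An $a$-step uses the flow with value $1$ on $(\varnothing,a)$, value $-1$ on $(b,ab)$, and value $0$ elsewhere. For a $b$-step we exchange $a$ and $b$, which leaves the boundary unchanged. A step along $(K,Kx)$ in such a *labelled walk* contributes the following triplets.

| Step | Premise | Consequent |
|---|---|---|
| up, label $a$ | $\langle a,x\mid K\rangle$ | $\langle a,x\mid Kb\rangle$ |
| down, label $a$ | $\langle a,x\mid Kb\rangle$ | $\langle a,x\mid K\rangle$ |
| up, label $b$ | $\langle b,x\mid K\rangle$ | $\langle b,x\mid Ka\rangle$ |
| down, label $b$ | $\langle b,x\mid Ka\rangle$ | $\langle b,x\mid K\rangle$ |

For example, the Gray cycle on $\{1,2,3\}$ with alternating labels gives

$$
\begin{aligned}
&\langle a,1\mid\varnothing\rangle\wedge\langle b,2\mid1\rangle\wedge\langle a,1\mid2b\rangle\wedge\langle b,3\mid2\rangle\wedge{}\\
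&\langle a,1\mid23\rangle\wedge\langle b,2\mid13a\rangle\wedge\langle a,1\mid3b\rangle\wedge\langle b,3\mid a\rangle\quad\leftrightarrow\\
&\langle a,1\mid b\rangle\wedge\langle b,2\mid1a\rangle\wedge\langle a,1\mid2\rangle\wedge\langle b,3\mid2a\rangle\wedge{}\\
&\langle a,1\mid23b\rangle\wedge\langle b,2\mid13\rangle\wedge\langle a,1\mid3\rangle\wedge\langle b,3\mid\varnothing\rangle .
\end{aligned}
$$

Three of the families in [5] are special cases. In the notation used there:

- $G3$ is the labelled walk that adds $C_1,D_m,C_2,D_{m-1},\dots,C_m,D_1$ and then deletes them in the same order. The $C_i$ carry label $A$ and the $D_i$ carry label $B$.
- $G4$ adds $C_1,\dots,C_m$ and deletes them in the same order. For even $i$, the flow of $C_i$ is $1$ on $(\varnothing,A)$ and $-1$ on $(\varnothing,B)$. For odd $i$, it is $1$ on $(B,AB)$ and $-1$ on $(A,AB)$.
- The non-tautological cases of $G6$ have $Y=\{A\}$ and flow $1$. The walk alternates between cyclic intervals of $k$ and $k+1$ sets $B_i$.

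These walks visit only linearly many vertices. A long walk gives a long rule, but that rule may follow from shorter ones. We prevent this by inserting a zigzag between consecutive steps of the Gray cycle.

Let $m=n-10\ge2$, let $X_0=\{x_1,\dots,x_m\}$, and let $X=X_0\cup\{w_0,\dots,w_7\}$, with the indices of the $w_i$ taken modulo $8$. For $k=0,\dots,2^m-1$ in turn, the *zigzag cycle* visits the nine vertices

$$K_kw_{4k},\quad K_kw_{4k}w_{4k+1},\quad K_kw_{4k+1},\quad\dots,\quad K_kw_{4k+3}w_{4k+4},\quad K_kw_{4k+4},$$

and then makes a *Gray step* to $K_{k+1}w_{4k+4}$. For $4k\le i\le4k+3$, we call $K_kw_iw_{i+1}$ *peak $i$*. Both steps at a peak receive the same label, which we also call the label of the peak. A labelling is *admissible* if all Gray steps have label $b$, and peak $i$ has label $a$ for $i\equiv0,3$ and label $b$ for $i\equiv1\pmod4$. The remaining $2^m$ peaks may be labelled freely.

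**Proposition 2.** *Let $n\ge12$. For every admissible labelling of the zigzag cycle, the premise set of the walk rule is critical for both the probabilistic and the structural relations. This gives $2^{2^{n-10}}$ critical sets of size $9\cdot2^{n-10}$.*

For $n\ge13$ these sets have more than $n^2/4$ elements. Each of them is then closed under the entire system of [5], although it is not structural.

For structural relations we can go further by using larger flows. We take a small cube $2^X$, and support each flow on stars that cover most of $2^Y$. Almost every subset of $V$ then contributes a premise.

**Proposition 3.** *For all sufficiently large $n$, there is an instance of the walk rule over $n$ variables whose premise set $P$ is critical for the structural relations and satisfies*

$$|P|\ \ge\ \Bigl(1-O\bigl(\tfrac{\log^3n}{n}\bigr)\Bigr)\,2^n .$$

Dimension and volume arguments give bounds in the other direction.

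**Proposition 4.** *Let $n\ge3$. The structural and the probabilistic relations over $V$ each have a complete system of $2^{O(2^n)}$ rules with at most $2^n-n-1$ premises per rule.*

Combining Propositions 2–4 with the observation in Sect. 2.2 gives our main result.

**Theorem.** *Let $r_{\rm str}(n)$ and $r_{\rm pr}(n)$ be the least $r$ for which the structural, respectively discrete probabilistic, relations over $n$ variables have a complete system of rules over these variables with at most $r$ premises each. For $n\ge12$,*

$$\Bigl(1-O\bigl(\tfrac{\log^3n}{n}\bigr)\Bigr)2^n\le r_{\rm str}(n)\le2^n-n-1,\qquad \tfrac9{1024}\,2^n\le r_{\rm pr}(n)\le2^n-n-1 .$$

*For both classes, the least number of rules in a complete system lies between $2^{2^{n-10}}$ and $2^{O(2^n)}$.*

Writing the rules as schemata saves little. Suppose that the arguments of a schema stand for disjoint sets, all non-empty except possibly one conditioning set. The schema then has at most $(n+2)^n$ instances over $V$, so $2^{\Omega(2^n)}$ schemata are still needed.

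## 4 Conclusions and Future Research

The walk rule gives a common source for three known families of rules. Its instances are long and numerous enough to match our upper bounds for complete systems, to the precision stated in the theorem. We do not claim that the walk rule is itself complete.

The leading constant in the probabilistic case remains open. The proof of Proposition 3 constructs supermodular functions, and we have not shown that their relations are induced by distributions. It would be interesting to know whether $r_{\rm pr}(n)/2^n$ also tends to $1$.

## Appendix: Proofs

We use three lemmas. The second is the standard construction for general secret sharing [2, 8].

**Lemma 1.** *Let $\mathcal K$ be either of our two classes, and let $P\notin\mathcal K$ be a set of elementary triplets. If $P\setminus\{p\}$ is the elementary part of a member of $\mathcal K$ for every $p\in P$, then $P$ is critical.*

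*Proof.* By taking intersections, every $P'\subsetneq P$ is the elementary part of some $R\in\mathcal K$. If $R$ contained a non-elementary triplet, then by $A2$ the set $P'$ would contain a pair $\langle x,y\mid K\rangle$, $\langle x,z\mid Ky\rangle$. This pair is itself a proper subset of $P$. But it is not the elementary part of any semi-graphoid, because it implies $\langle x,z\mid K\rangle$. Hence $R=P'$. ∎

**Lemma 2.** *Let $\xi$ be a vector of independent fair bits. For each $v$ in a family of non-empty subsets of $X$, let $W_v$ be a space of $\mathbb F_2$-linear forms in $\xi$. There are finite-valued random variables indexed by $X$ such that, for every $u\subseteq X$, conditioning $\xi$ on the variables in $u$ amounts to conditioning it on the values of the forms in $\sum_{v\subseteq u}W_v$.*

*Proof.* For each $v$, list the values of a basis of $W_v$. Write this vector as a sum of $|v|$ shares, chosen uniformly subject to their sum, and give one share to each variable in $v$. Use fresh randomness for each $v$. If $v\subseteq u$, the shares held by $u$ reveal exactly their sum. Otherwise they are uniform and independent of $\xi$ and of the shares for the other sets. ∎

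**Lemma 3.** *In a cube of dimension at least two, let $E$ be a set of edges in at most two directions, no two of which form an ascending path. Then $E$ is the set of flat edges of an increasing function.*

*Proof.* Partition the cube into squares in two directions that include those of $E$. In each square, give the bottom vertex value $0$ and the top vertex value $2$. Give a middle vertex value $0$ if its lower edge in the square is in $E$, value $2$ if its upper edge is in $E$, and value $1$ otherwise. Finally, add three times the number of variables present from the other directions. ∎

### Proposition 1

Let $\gamma$ be the common boundary. For any $f:2^V\to\mathbb R$, put $\Phi(K)=\sum_{L\subseteq Y}\gamma(L)f(KL)$. The definition of boundary gives $\sum_\varepsilon\varphi_e(\varepsilon)\Delta f(e\otimes\varepsilon)=\partial\Phi(e)$. Since the walk is closed,

$$\sum_{e,\varepsilon}s(e)\,\varphi_e(\varepsilon)\,\Delta f(e\otimes\varepsilon)=\sum_es(e)\,\partial\Phi(e)=0. \tag{1}$$

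For supermodular $f$, all values of $\Delta f$ are non-negative. They therefore vanish on $P$ iff they vanish on $Q$. ∎

### Proposition 2

The cycle has $9\cdot2^m$ steps. Each contributes one premise, and different labellings give different premise sets. By Proposition 1, $P$ is not structural.

Fix $p\in P$. For every elementary triplet outside $P\setminus\{p\}$, we construct a distribution that violates it and satisfies $P\setminus\{p\}$. The intersection of the resulting relations has elementary part $P\setminus\{p\}$, so Lemma 1 then applies to both classes.

**Step 1: two functions for the Gray cycle.** The odd steps of the Gray cycle form a perfect matching of $2^{X_0}$, and so do the even steps. For $\pi\in\{0,1\}$, let $K^-$ be the lower end of the step of parity $\pi$ at $K$, and put

$$\tau_\pi(K)=\sum_{x_j\in K^-}2^{-j}.$$

The level sets of $\tau_\pi$ are exactly the steps of parity $\pi$.

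Both functions are increasing. For $\pi=1$ this holds because $K^-=K\setminus x_1$. For $\pi=0$, the sets $\varnothing$ and $\{x_m\}$ have the minimum value $0$. Any other $K$ has a least index $j<m$, and $K^-=K\setminus x_{j+1}$. Adding $x_{j+1}$ to $K$ changes nothing, and adding a later variable enlarges $K^-$. Adding an earlier variable contributes a weight that exceeds all later weights together. (In the language of discrete Morse theory, these are acyclic decision-tree matchings; cf. [6].)

**Step 2: triplets outside $P\cup Q$.** If two variables equal the same fair bit and all others are constant, then exactly the elementary triplets with these two arguments fail. This handles $\langle a,b\mid\cdot\rangle$ and $\langle x,x'\mid\cdot\rangle$ for $x,x'\in X$.

Next let $U\subseteq2^X$ be upward closed, with $\varnothing\notin U$. By Lemma 2 there is a *cut distribution* in which $b$ is constant and $a$ is a fair bit, determined by each set in $U$ and independent of each other subset of $X$. The triplets $\langle a,x\mid u\rangle$ and $\langle a,x\mid ub\rangle$ fail iff the edge $(u,ux)$ enters $U$. All triplets $\langle b,x\mid\cdot\rangle$ hold.

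Using square brackets for indicators, define

$$h_a(v)=2|v\cap X_0|+|v\setminus X_0|-[v\text{ is a peak labelled }a].$$

This function is increasing, and its flat edges are exactly the $a$-steps. If $(u,ux)$ is not an $a$-step, then the cut distribution for $U=\{v:h_a(v)\ge h_a(ux)\}$ satisfies $P$ and violates $\langle a,x\mid u\rangle$ and $\langle a,x\mid ub\rangle$.

The same argument applies to $b$, given an increasing function whose flat edges are exactly the $b$-steps. Put

$$h(v)=|v\setminus X_0|-[v\setminus X_0=w_iw_{i+1}\text{ for some }i\in\{1,2,5,6\}],$$

$$h'(v)=\begin{cases}\tau_0(v\cap X_0)&\text{if }v\setminus X_0=w_0,\\ \tau_1(v\cap X_0)&\text{if }v\setminus X_0=w_4,\\ 2|v\cap X_0|+|v\setminus X_0|-[v\text{ is a peak labelled }b]&\text{otherwise.}\end{cases}$$

The function $h$ is increasing and is flat on all $b$-steps. At the two ends of any flat edge of $h$, the same case of $h'$ applies. On such an edge $\partial h'\ge0$, with equality exactly for the $b$-steps. Thus $Ch+h'$ is as required for large $C$.

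**Step 3: segments.** Let the *$a$-segment* with number $k$ be the subpath from peak $4k-3$ to peak $4k+1$. Let the *$b$-segment* with number $k$ be the subpath from peak $4k-1$ to peak $4k+3$. Each contains Gray step $k$ and no other Gray step. The segments of either kind cover the cycle and overlap only in their end peaks, which carry the opposite label. This gives the following property.

**(S1)** Each $a$-step lies in exactly one $a$-segment and is disjoint from all other $a$-segments. The same holds for $b$.

Let $\tau(k)$ be the value of $\tau_{k\bmod2}$ on Gray step $k$. For a segment $S$ with number $k$, let $D_S$ be the union of the segments of the same kind whose numbers $k'$ satisfy $k'\equiv k\pmod 2$ and $\tau(k')>\tau(k)$. This set is disjoint from $S$.

**(S2)** The set $D_S$ is upward closed among the vertices of the cycle. If $u\in S$ and $v\supset u$ is on the cycle, then either $v\in D_S$ or an ascending subpath of $S$ leads from $u$ to $v$.

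Here an ascending subpath may run along the cycle in either direction. To prove (S2), call $v\setminus X_0$ the *selector* of $v$. The selectors occurring in $S$ are upward closed among those occurring on the cycle. They occur exactly in the segments of the same kind with numbers $k'\equiv k\pmod2$, so $v$ lies in such a segment. The sets $u\cap X_0$ and $v\cap X_0$ are ends of Gray steps $k$ and $k'$. By Step 1, $\tau(k')\ge\tau(k)$, with equality only if $k'=k$. The same argument, applied to the segments in $D_S$, shows that $D_S$ is upward closed.

If $v\in S$, then comparable selectors leave three possibilities: $u$ and $v$ are the ends of the Gray step; $v$ is a peak adjacent to $u$; or $u$ is an end of the Gray step and $v$ is the peak adjacent to its other end $u'$. In the last case $u\subset u'\subset v$. This proves (S2).

Since segments end in peaks, an ascending subpath of the cycle that starts in $S$ also stays in $S$.

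**Step 4: the two triplets of the step of $p$.** By symmetry, let this step have label $a$, and let $S$ be its $a$-segment. Delete the step from $S$, and let $S^+$ be the part containing its upper end. By (S2), $D_S\cup S^+$ is upward closed on the cycle. By (S1), no other $a$-step enters this set. The cut distribution for its upward closure in $2^X$ therefore satisfies $P\setminus\{p\}$, and violates both $p$ and the consequent of the same step.

**Step 5: the other consequents.** Let $q\in Q$ belong to a different step. We use $p$ and $q$ for the two steps as well. Let $I$ be the set of vertices visited after step $q$ and before step $p$. We arrange that $a$ and $b$ share one bit of information given a vertex in $I$, and none given any other vertex of the cycle.

For each segment $S$, call the connected components of $S\cap I$ its *pieces*. Pieces of different segments are regarded as distinct. Take an independent fair bit $\xi_J$ for every piece $J$. Let $a$ consist of the bits of the pieces of $a$-segments, and $b$ of those of $b$-segments. At a vertex $v$ of the cycle, a piece $J$ of $S$ is

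- *shared* if $v\in J$;
- *known* if $v\in D_S$, or if $v$ lies in a component of $S\setminus J$ that contains the upper end of the step joining it to $J$;
- *free* otherwise.

Let $W_v$ be spanned by the bits $\xi_J$ that are known at $v$, and by the sums $\xi_J+\xi_{J'}$ of two bits that are shared at $v$.

We claim that $W_u\subseteq W_v$ for cycle vertices $u\subset v$. A piece known at $u$ is known at $v$ by (S2), because an ascending path cannot traverse a step from its upper end. Now consider the pieces shared at $u$. There are three cases.

1. No ascending subpath leads from $u$ to $v$. Then all these pieces are known at $v$, by (S2).
2. Such a subpath exists and stays in $I$. Then all are shared at $v$.
3. Such a subpath exists and leaves $I$. It does so upward, within every segment containing $u$. Then all these pieces become known at that point, and remain known at $v$.

In each case their pairwise sums lie in $W_v$, which proves the claim.

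By Lemma 2, there is a distribution in which every cycle vertex $v$ reveals exactly $W_v$. Let $n_a(v)$ be the number of pieces of $a$-segments that are free at $v$. At a vertex of $I$, pieces of both kinds are shared, and together they retain one bit of entropy. At other vertices no piece is shared. Hence, in bits,

$$H(a\mid v)=n_a(v)+[v\in I],\qquad H(a\mid vb)=n_a(v), \tag{2}$$

and symmetrically for $b$. The triplet $\langle a,x\mid u\rangle$ holds iff the first quantity in (2) is constant on the edge $(u,ux)$. The triplet $\langle a,x\mid ub\rangle$ holds iff the second is.

By (S1), no piece of an $a$-segment changes its state along an $a$-step other than $p$ and $q$. Membership of $I$ does not change there either, so the premise of such a step holds. The same applies to $b$-steps.

Finally, consider $q$, and by symmetry let it be an $a$-step. By (S1), exactly one piece of an $a$-segment changes its state along $q$, namely the one that begins there. If $q$ goes up, this piece changes from free to shared, so the first quantity in (2) is constant and the second is not. If $q$ goes down, it changes from known to shared, so the second is constant and the first is not. In both cases the premise of the step holds and its consequent fails. ∎

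### Proposition 3

Put

$$c=\lceil2\log_2n\rceil,\qquad N=n-c,\qquad d=\Bigl\lfloor\frac{N-2}{4c}\Bigr\rfloor,\qquad\eta=\frac{2\ln d+1}{d}.$$

Then $c\eta=O(\log^3n/n)$. Let $n$ be so large that $d\geq 2$, $2c\eta<1$ and $2^{c-4}\ge N$. Take $|X|=c$ and $|Y|=N$, and let $Z$ be the Gray cycle in $2^X$.

We assign a forest $\Gamma_e$ in $2^Y$ to each step $e$. We then show that

$$F=\{e\otimes\varepsilon: e\in Z,\ \varepsilon\in\Gamma_e\}$$

is the elementary part of a structural relation, and that it supports exactly one identity of the form (1), up to scaling.

**Step 1: links.** Steps with numbers $2,3,4$ modulo $16$ add $x_2$, delete $x_1$ and add $x_3$. Steps with numbers $12,13,14$ delete $x_3$, add $x_1$ and delete $x_2$. For each $y\in Y$, choose an up-step with number $13$ and a down-step with number $3$ modulo $16$, all choices being distinct. We call these the *links* of $y$. Every link has direction $x_1$, and its two neighbouring steps have the opposite sign.

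Let $\chi_y$ be the indicator of the vertices visited between the up-link and the down-link of $y$. Then $\partial\chi_y=1$ on these two links, and $\partial\chi_y=0$ on all other edges of $Z$.

For $1\le j\le c$ and $s=\pm1$, let $E_{j,s}$ be the set of steps with direction $x_j$ and sign $s$ that are not links. All these sets are non-empty. Two edges of $Z$ that form an ascending path are consecutive steps of equal sign and different directions, so neither is a link. Lemma 3 therefore gives increasing functions $g_0$ and $g_{j,s}$ on $2^X$ such that the flat edges of $g_0$ are the links, and those of $g_{j,s}$ are the links together with $E_{j,s}$.

**Step 2: stars.** A cube of dimension $d$ has a set $R$ of at most $\eta2^d$ vertices such that every other vertex has a lower neighbour in $R$. This follows by the usual argument for dominating sets [1]. Select each vertex with probability $\alpha=2\ln d/d$, and add all vertices without a selected lower neighbour. The expected fraction obtained is at most $\alpha+(1-\alpha/2)^d\le\eta$.

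Number the members of $R$ in order of non-decreasing cardinality, and let $\rho(L)$ be the largest number of a member contained in $L$. The function $\rho$ is increasing. Each level set consists of a *centre* in $R$ and zero or more of its upper neighbours, called *leaves*. We call these level sets *stars of type $+1$*. Applying $-\rho$ to complements gives an increasing function whose level sets are *stars of type $-1$*, with the leaves below the centre.

In $Y$, reserve two variables $y^*,z$ and, disjoint from these, $4c$ disjoint blocks of $d$ variables each. Index the blocks by $(i,j,t)$ with $i\in\{0,1\}$, $1\le j\le c$ and $t=\pm1$. Partition the cube of block $(i,j,t)$ into stars of type $t$. At a set $L\subseteq Y$, the $2c$ blocks with $i=[z\in L]$ are *active*, and we refer to them by $(j,t)$ alone.

Call $L$ *ordinary* if its restriction to every active block is a leaf. At least $(1-2c\eta)2^N$ sets are ordinary, and they induce a connected subgraph of $2^Y$. To see the latter, fix a leaf in every block. From any ordinary set we can move the inactive blocks to these leaves, toggle $z$, and do the same with the other blocks. After that, all variables outside the blocks can be changed freely.

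A *box* is obtained by fixing $z$ and all other variables outside the active blocks, and choosing one star in each active block. The boxes partition $2^Y$. Define $\mu(L)$ as the sum of the star functions of the active blocks, the number of variables of $L$ outside these blocks, and a large multiple of $[z\in L]$. Then $\mu$ is increasing, and its flat edges are exactly the edges within boxes.

Let $\sigma(L)=(-1)^{|L^\circ|}$, where $L^\circ$ is the member of the box of $L$ that has a centre in every active block. The sign $\sigma$ is constant on each box. Since the number of active blocks is even, $\sigma(L)=(-1)^{|L|}$ for ordinary $L$.

**Step 3: forests.** For $e\in E_{j,s}$, let $\Gamma_e$ consist, in each box, of the edges that change the active block $(j,t)$ with $t=s\sigma$. Its components are stars.

For a link $e$ of $y$, let $\Gamma_e$ be the following perfect matching $M_y$. It contains the edges in direction $y$ with two ordinary ends, and the edges in direction $y^*$ at all remaining vertices. This is well defined because being ordinary does not depend on $y^*$. By Lemma 3, $M_y$ is the set of flat edges of an increasing function $\nu_y$.

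**Step 4: a supermodular function for $F$.** For $K\subseteq X$ and $L\subseteq Y$, define

$$f(KL)=C\,g_0(K)\mu(L)-\sum_{(j,t)}t\,g_{j,\,t\sigma(L)}(K)+\delta\sum_{y\in Y}\chi_y(K)\nu_y(L)+C'\bigl(|K|^2+|L|^2\bigr).$$

The first sum ranges over the active blocks in which $L$ has a centre. We choose $\delta>0$ small, then $C$ large, and then $C'$ large. The last term contributes nothing to a triplet $e\otimes\varepsilon$. For arbitrary edges $e$ of $2^X$ and $\varepsilon$ of $2^Y$, there are three cases.

1. *The edge $e$ is a link of $y$.* All functions $g_0,g_{j,s}$ are flat on $e$, so $\Delta f(e\otimes\varepsilon)=\delta\,\partial\nu_y(\varepsilon)$. This is non-negative, and is zero iff $\varepsilon\in\Gamma_e$.

2. *The edge $e$ is not a link, and $\varepsilon$ changes block $(j,t)$ within a box.* Then
$$\Delta f(e\otimes\varepsilon)=\partial g_{j,t\sigma}(e)+\delta\sum_y\partial\chi_y(e)\,\partial\nu_y(\varepsilon).$$
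If $e\in E_{j,t\sigma}$, that is, if $e\otimes\varepsilon\in F$, both terms vanish. Otherwise the first term is positive and dominates.

3. *The edge $e$ is not a link, and $\varepsilon$ joins two boxes.* Then $e\otimes\varepsilon\notin F$, and the positive term $C\,\partial g_0(e)\,\partial\mu(\varepsilon)$ dominates.

Every other elementary triplet has both arguments in $X$ or both in $Y$, and receives the dominating contribution $2C'$. Thus $f$ is supermodular, and its relation has elementary part $F$.

**Step 5: the dependencies on $F$.** A *dependency* is a function $\lambda:F\to\mathbb R$ such that $\sum_\theta\lambda(\theta)\Delta f'(\theta)=0$ for every set function $f'$. Write $\lambda(e\otimes\varepsilon)=s(e)\varphi_e(\varepsilon)$, where $\varphi_e$ is a flow supported on $\Gamma_e$, and let $\gamma_e$ be its boundary. If step $e$ enters $K$ and step $e'$ leaves it, then the coefficient of $f'(KL)$ in the sum is $\gamma_e(L)-\gamma_{e'}(L)$. Hence $\lambda$ is a dependency iff all these flows have a common boundary $\gamma$.

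On a forest, a flow with boundary $\gamma$ exists iff $\gamma$ sums to zero on each component, and it is then unique. Dependencies therefore correspond to the functions $\gamma$ such that

- (i) $\gamma$ takes opposite values at the two ends of every edge of every $M_y$;
- (ii) $\gamma$ sums to zero on every star in an active block, all other variables being fixed.

By (i) and connectivity, $\gamma$ is a constant multiple of $(-1)^{|L|}$ on the ordinary sets. Condition (ii) determines its other values, by induction on the number of active blocks with a centre.

Conversely, let $\gamma(L)$ be $(-1)^{|L|}$ times the product of the numbers of leaves of the stars whose centres occur in the active blocks of $L$. This function satisfies (i), because the product is $1$ on ordinary sets and does not depend on $y^*$. It satisfies (ii), because a centre and its leaves have opposite parities. The dependencies thus form a one-dimensional space. Let $\lambda$ be the dependency belonging to this $\gamma$, and let $P\leftrightarrow Q$ be the corresponding walk rule.

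**Step 6: size and criticality.** Let $e\in E_{j,s}$, and let $L$ be ordinary. In $\Gamma_e$, the set $L$ is a leaf of a star of type $t=s\sigma(L)$. Its unique edge $\varepsilon$ carries the flow

$$\varphi_e(\varepsilon)=t\gamma(L)=t\sigma(L)=s,$$

so $e\otimes\varepsilon\in P$. The other end of $\varepsilon$ is not ordinary, so different pairs $(e,L)$ give different premises. Therefore

$$|P|\ge(2^c-2N)(1-2c\eta)2^N\ge\Bigl(1-\frac2n-2c\eta\Bigr)2^n .$$

Applying the dependency to $f'(S)=|S|^2$ gives $\sum_\theta\lambda(\theta)=0$. Hence $Q\ne\varnothing$, and $P$ is not structural.

Now fix $p\in P$. Since $\lambda(p)>0$ and $\lambda$ is negative on $Q$, there is a function $\omega:F\to[0,\infty)$ that vanishes exactly on $P\setminus\{p\}$ and satisfies $\sum_\theta\lambda(\theta)\omega(\theta)=0$. Being orthogonal to all dependencies, $\omega$ equals $\Delta f'$ on $F$ for some set function $f'$. For small $\delta'>0$, the function $f+\delta'f'$ is supermodular and its relation has elementary part $P\setminus\{p\}$. By Lemma 1, $P$ is critical. ∎

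### Proposition 4

Let $D=2^n-n-1$. Subtracting a modular function leaves $\Delta f$ unchanged, so we may restrict to functions $f$ that vanish on sets of size at most one. For an elementary triplet $\theta$ we then have $\Delta f(\theta)=u_\theta\cdot f$, with $u_\theta\in\mathbb Z^D$ and $\|u_\theta\|_1\le4$. These vectors span $\mathbb R^D$, since $\Delta f=0$ forces $f=0$ by induction on set size. They generate a pointed cone, since $f(S)=\binom{|S|}2$ has $u_\theta\cdot f=1$ for all $\theta$.

Let $\mathcal K$ be either class. It contains the full relation. It also contains the empty relation, as is seen by intersecting the relations in which two variables equal one fair bit and the rest are constant. For a set $B$ of triplets, let ${\rm cl}(B)$ be the least member of $\mathcal K$ containing $B$.

Our system consists of the instances of $A2$ and one further rule for each $R\in\mathcal K$ and each elementary $\theta\notin R$. For this rule, choose a set $B$ of elementary triplets in $R\cup\{\theta\}$ whose vectors form a basis for the span of all of them, and take $B\to{\rm cl}(B)$. The rule is sound and has at most $D$ premises. By linearity, ${\rm cl}(B)$ contains $\theta$ and the elementary part of $R$, and hence all of $R$.

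Let $T$ be closed under this system, and let $R$ be maximal among the members of $\mathcal K$ contained in $T$. If $T\setminus R$ contained an elementary triplet, the corresponding rule would give a larger member inside $T$. Thus $T$ and $R$ are semi-graphoids with the same elementary part, and $T=R$. The system is complete.

It remains to bound $|\mathcal K|$, for which we use the standard volume bound for lattice triangulations. Triangulate the cone using only the vectors $u_\theta$. Each maximal cone yields a lattice simplex with a vertex at the origin and volume at least $1/D!$. These simplices have disjoint interiors and lie in the $\ell_1$-ball of radius $4$, whose volume is $8^D/D!$. The triangulation therefore has at most $8^D$ maximal cones, and at most $16^D$ cones in all.

Every face of the original cone is the smallest face containing one of these cones, and every structural relation is determined by a face. Hence $|\mathcal K|\le16^D$, and the system has at most $2\cdot5^n+n^22^n16^D=2^{O(2^n)}$ rules. ∎

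## References

1. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
2. Benaloh, J., Leichter, J.: Generalized secret sharing and monotone functions. In: CRYPTO 1988. LNCS, vol. 403, pp. 27–35. Springer (1990)
3. Boege, T., Bolt, J.H., Studený, M.: Self-adhesivity in lattices of abstract conditional independence models. arXiv:2402.14053 (2024)
4. Bolt, J.H.: Two generalizations of the semi-graphoid rule of probabilistic independence and more. Int. J. Approx. Reason. (2023)
5. Bolt, J.H., van der Gaag, L.C.: Generalized rules of probabilistic independence. In: ECSQARU 2021. LNAI, vol. 12897, pp. 590–602. Springer (2021)
6. Forman, R.: Morse theory and evasiveness. Combinatorica 20, 489–504 (2000)
7. Hemmecke, R., Morton, J., Shiu, A., Sturmfels, B., Wienand, O.: Three counter-examples on semi-graphoids. Combin. Probab. Comput. 17, 239–257 (2008)
8. Ito, M., Saito, A., Nishizeki, T.: Secret sharing scheme realizing general access structure. In: IEEE Globecom, pp. 99–102 (1987)
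9. Knuth, D.E.: The Art of Computer Programming, vol. 4A, Sect. 7.2.1.1. Addison-Wesley (2011)
10. Loho, G., Padrol, A., Poullot, G.: Many rays of the submodular cone. arXiv:2510.03177 (2025)
11. Matúš, F.: Lengths of semigraphoid inferences. Ann. Math. Artif. Intell. 35, 287–294 (2002)
12. Pearl, J.: Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference. Morgan Kaufmann (1988)
13. Studený, M.: Multiinformation and the problem of characterization of conditional independence relations. Probl. Control Inf. Theory 18, 3–16 (1989)
14. Studený, M.: Conditional independence relations have no finite complete characterization. In: Transactions of the 11th Prague Conference, vol. B, pp. 377–396. Kluwer (1992)
15. Studený, M.: Structural semigraphoids. Int. J. Gen. Syst. 22, 207–217 (1994)
16. Studený, M.: Probabilistic Conditional Independence Structures. Springer, London (2005)
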